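# Competing with Hindsight in Federated Learning Under General Biased Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ComParFreFL algorithm of Yan, Zhong and Zhang (2026), the stepsizes do not depend on the compressor, and the uplink serves only to keep the server's copy of each client's momentum accurate. This paper asks how well a client can do this, compared with the best messages it could have chosen knowing its whole momentum path. For a $q^2$-contractive compressor, ComParFreFL's rule needs $\Theta(1/(1-q))$ times the bandwidth, in the worst case, to come within a constant factor of this benchmark. We propose MuSCom, a deterministic multiscale scheme that comes within a factor $1+\varepsilon$ on every path using $\mathcal O_\varepsilon(1+\log\frac1{1-q})$ times the bandwidth. It covers low-rank, sparse and scaled quantized messages alike. A lower bound for low-rank compression shows that the logarithm is necessary, even with randomization. In federated learning (FL), MuSCom replaces the worst-case compression term by the hindsight optimum. On an explicit problem, it improves the gradient norm from $(KT)^{-1/8}$ to $\widetilde{\mathcal O}((KT)^{-1/4})$ at equal bandwidth.

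## 1. Introduction

Biased compression is a standard remedy for the uplink bottleneck in FL, and error feedback makes it converge. In EF21 (Richtárik et al., 2021) and its momentum variants (Fatkhullin et al., 2023), a client compresses the difference between a local vector and the server's copy of it. The usual analysis describes the compressor by a contraction factor $q$, and is tight in some worst-case settings (Berg Thomsen et al., 2026). It does not tell us whether the bandwidth was well spent on a given run.

ComParFreFL (Yan et al., 2026) makes this question precise. Its updates are normalized and its stepsizes ignore $q$, so the uplink rule can be replaced without touching the optimizer. Compression then enters the analysis only through the distance between each momentum and its copy. ComParFreFL controls this distance by merging the momentum increment with the past error and compressing the sum. We ask:

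*How close can an online uplink rule come to the best sequence of messages in hindsight, and does the merged rule come that close?*

### 1.1. Main Contributions

We answer both parts, using **Mu**lti**S**cale **Com**pression (**MuSCom**).

- We show that, for general contractive message sets, a logarithmic increase in bandwidth suffices to match hindsight within $1+\varepsilon$. This is exponentially less than the merged rule needs. The guarantee holds path by path, so it applies when the momentum reacts to earlier messages.
- We determine the worst-case trade-off. For a ratio $C\ge2$, the required bandwidth factor is $\Theta(1+\log\frac1{1-q}/\log C)$.
- We derive a parameter-free convergence bound governed by the hindsight optimum. With low-rank messages, it adapts to curvature and noise spectra whose eigenbases are unknown.

## 2. Tracking the Momentum Against Hindsight

### 2.1. Problem Formulation

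Let $\mathcal M\subseteq\mathbb R^d$ be the set of messages and $\mathcal M_\ell$ the set of sums of $\ell$ messages. Norms are Euclidean, or Frobenius for matrices.

**Assumption 1** (Contractive Messages). *The set $\mathcal M$ is closed under multiplication by real scalars, and $\operatorname{dist}(x,\mathcal M)\le q\|x\|$ for all $x$, with $q<1$. Every $x$ has a nearest point $\Pi_\ell(x)$ in $\mathcal M_\ell$.*

The scalar multiples of the outputs of any $q^2$-contractive compressor satisfy the first sentence. Iterating it gives $\operatorname{dist}(x,\mathcal M_\ell)\le q^\ell\|x\|$. For $n\times n$ matrices of rank at most $k$, we have $q^2=1-k/n$, and $\Pi_\ell$ is a truncated SVD.

A client observes a path $m^0,\dots,m^{T-1}$, and the server knows $m^{-1}$. A *schedule* is a sequence with $o^{-1}=m^{-1}$ and $o^t-o^{t-1}\in\mathcal M$. Schedules include every server copy that ComParFreFL could produce with messages in $\mathcal M$. The benchmark is

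$$\mathrm{OPT}:=\inf_{o}\Big(\sum_{t=0}^{T-1}\|m^t-o^t\|^2\Big)^{1/2}.$$

A *tracker with bandwidth $s$* sends at most $s$ messages after seeing $m^t$. The server's copy $c^t$ is $m^{-1}$ plus a linear combination, with weights fixed in advance, of the messages received so far. The tracker is *$C$-competitive* if

$$\mathrm{Err}^2:=\sum_{t=0}^{T-1}\|m^t-c^t\|^2\le C^2\,\mathrm{OPT}^2$$

for every path and horizon. For randomized trackers, we take the expectation on the left.

### 2.2. Development of MuSCom

Subtract $m^{-1}$ from the path and set $m^t=0$ for $t<0$. For $b\ge0$, the *$b$-blocks* are the intervals $[j2^b,(j+1)2^b)$. Let $E_b$ replace a sequence by its mean on each $b$-block, and let $Z_b$ delay it by $2^b$ rounds. For $b\ge1$, put $P_b=Z_b^2E_b$, the mean from two blocks earlier. For $b\le0$, blocks are single rounds and $E_b=P_b=I$. Given an integer $W\ge1$, define

$$H_b=I-P_b,\qquad A_b=P_b-P_{b+W},\qquad G_b=E_b-P_b .$$

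Both $A_bm$ and $G_bm$ are constant on $b$-blocks.

---

**Algorithm 1** MuSCom

**Require:** $W\ge1$, and the least integer $B\ge1$ with $2^B\ge W/(1-q)$.

**Client:**

1. For $1-W\le b<B$, compute $y_b=\Pi_{3\cdot2^{b+W}}(A_bm)$ for each $b$-block. Send it at once if $b\le0$. Otherwise, spread its messages over the preceding block.
2. For $1\le b<B$, compute $u_b=\Pi_{3\cdot2^b}(G_bm)$ for each $b$-block. Spread its messages over the following block.
3. On the $j$th $B$-block, where $m$ has mean $\bar m_j$, let $v$ take the value $v_j=v_{j-1}+\Pi_{3\cdot2^B}(\bar m_j-v_{j-1})$, with $v_j=0$ for $j<0$. Spread the increment's messages over the following block.

**Central server:**

$$c=\frac1W\Big[\sum_{b=1-W}^{B-1}H_{b+W}\,y_b+\sum_{b=1}^{B-1}A_b\,u_b+\sum_{b=B}^{B+W-1}(I-H_b^2)\,v\Big].$$

---

**Compressing Increments at Every Scale.** Take a combination of $\ell$ consecutive values of a schedule, with weights summing to zero. Summation by parts shows that it lies in $\mathcal M_\ell$. Hence projecting the same combination of momenta onto $\mathcal M_\ell$ does at least as well as every schedule, without identifying any of them.

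**Keeping Errors from Adding Up.** Simply summing compressed increments would let the errors of different scales reinforce each other. The server instead filters each band again after compression, which makes these errors nearly orthogonal as sequences in time. Both filters are causal, and they compose to the identity because the squares $H_b^2$ telescope.

### 2.3. Comparisons with ComParFreFL

With bandwidth $s$, the merged rule is $c^t=c^{t-1}+\Pi_s(m^t-c^{t-1})$. MuSCom uses this rule only at its coarsest scale. For $s\ge2$, the proof of Lemma 2 below, with single rounds as blocks, shows that the merged rule has ratio at most $2q^{s-1}/(1-q^{s-1})$. Thus $s=\mathcal O(1/(1-q))$ gives a constant ratio.

This much is also necessary. Take rank-$k$ messages, $sk<n$, $m^{-1}=0$ and diagonal $m^t$. Let the first $sk$ diagonal entries follow $2,0,2,0,\dots$, and let the others equal $1$. The merged rule always sends the first group, so its squared error is $n-sk$ per round. A schedule can reach the identity matrix in $\lceil n/k\rceil$ rounds and then pay $sk$ per round. Letting $T\to\infty$, ratio $C$ requires

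$$s\ge\frac{n}{k(1+C^2)}\ge\frac1{2(1+C^2)(1-q)}.$$

### 2.4. Theoretical Results

**Theorem 1.** *Under Assumption 1, the following hold for every integer $W\ge1$.*

*i) MuSCom has bandwidth $s=5\cdot2^W(B+1)$ and is $(1+19/\sqrt W)^2$-competitive.*

*ii) A deterministic variant has bandwidth at most $5+\frac2W\log_2\frac1{1-q}$ and is $450\cdot2^W$-competitive.*

**Theorem 2.** *For $n\times n$ messages of rank at most $k$ and any $C\ge1$, every $C$-competitive tracker, randomized or not, has bandwidth*

$$s\ge\frac{\log(n/k)}{8\log\lceil100C^4\rceil}.$$

**Remark 1.** *For low-rank messages, $n/k\le1/(1-q)\le2n/k$. The theorems therefore match up to absolute constants for all $C\ge2$: use part i) with a fixed $W$ when $C<900$, and part ii) otherwise. Taking $W=\mathcal O(\varepsilon^{-2})$ gives ratio $1+\varepsilon$. The limit $1$ cannot be improved when $sk\ll n$, since the one-round path $m^{-1}=0$, $m^0=I$ forces $C^2\ge1-sk/n$.*

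**Remark 2.** *MuSCom also works with the unmodified ComParFreFL server if the compression ratio may vary between rounds. The client computes $c^t$ itself and uploads $c^t-c^{t-1}$. Appendix B shows that this takes at most $5sT$ messages in the first $T$ rounds.*

**Proof Sketch.** Fix a schedule $o$ and let $z=m-o$. The compression error in each band is at most the corresponding band of $z$. Up to lower-order terms, the bands cover each Haar scale of $z$ at most $W$ times. Forming the bands and recombining them each cost a factor $\sqrt W+\mathcal O(1)$, and the server divides by $W$.

## 3. Parameter-Free FL with Multiscale Compression

We minimize $f=\frac1N\sum_if_i$, with $\Delta=f(\theta^0)-\inf f<\infty$, and keep the structure of ComParFreFL. In round $t$, the server draws a uniform set $\mathcal S_t$ of $S$ clients, independently of all else. Each takes $K$ normalized steps of length $\eta$ from $\theta^t$ and averages the $K$ stochastic gradients into $h_i^t$. It then sets $m_i^t=(1-\beta)m_i^{t-1}+\beta h_i^t$ and advances its tracker by one round to obtain $c_i^t$. Idle clients change nothing. The server computes

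$$\tilde g^t=\frac1N\sum_ic_i^{t-1}+\frac1S\sum_{i\in\mathcal S_t}(c_i^t-c_i^{t-1}),\qquad\theta^{t+1}=\theta^t-\gamma\frac{\tilde g^t}{\|\tilde g^t\|},$$

with $0/0=0$. Initially, $c_i^{-1}=m_i^{-1}$ is the mean of $K$ stochastic gradients at $\theta^0$.

### 3.1. Theoretical Results

**Assumption 2** (Smoothness and Noise). *Each $f_i$ is $L$-smooth. Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.*

Let $\mathrm{OPT}_i$ be the benchmark for client $i$'s realized momenta over the rounds in which it participates. Put $\mathcal E^2=\frac1{ST}\sum_i\mathbb E\,\mathrm{OPT}_i^2$.

**Theorem 3.** *Let $T\ge N^2K/S$ and $\rho=(SKT)^{-1/4}$. Set $\eta=\rho/K$, $\gamma=1/(\rho T)$ and $\beta=\frac NS\sqrt{SK/T}$, and let Assumption 2 hold.*

*i) With any deterministic $C$-competitive tracker, such as MuSCom,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|\le\frac{\Delta+15L+3\sigma}{(SKT)^{1/4}}+\frac{3N\sigma}{S\sqrt T}+6C\mathcal E .$$

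*ii) Let $\theta$ be an $n\times n$ matrix and $\mathcal M$ the matrices of rank at most $2k$. Suppose there are $\Lambda_i\succ0$ and $\Sigma_i\succeq0$, with traces at most $L_*$ and $\sigma_*$, such that*

$$\|\Lambda_i^{-1}(\nabla f_i(\theta)-\nabla f_i(\theta'))\|\le\|\theta-\theta'\|,\qquad\mathbb E[\zeta\zeta^\top]\preceq\Sigma_i^2$$

*for all $\theta,\theta'$, where $\zeta$ is the noise in a stochastic gradient of $f_i$ at $\theta$. Then*

$$\mathcal E\le\frac NS\Big(\frac{6\gamma L_*}{k}+\frac{2\sigma_*\sqrt S}{\sqrt{kT}}\Big).$$

**Remark 3.** *For $S=N$, these are the stepsizes of Yan et al. (2026). Their Lemma 2 applies the momentum recursion to every client in every round, although idle clients are frozen. We therefore give an independent proof, with $\beta$ larger by the factor $N/S$.*

### 3.2. Comparisons with Existing Approaches

*Table 1.* Optimality guarantees for compressed uplinks.

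| Method | Messages | Guarantee |
|---|---|---|
| Hard threshold (Sahu et al., 2021) | Sparse | Optimal when compressor inputs are fixed in advance |
| Online tracking (Yi & Zhang, 2009) | Whole vectors | Competitive in the number of updates |
| Rule of EF21 and ComParFreFL | Assumption 1 | Constant ratio needs bandwidth $\Theta(\frac1{1-q})$ (Section 2.3) |
| **MuSCom** | Assumption 1 | Ratio $1+\varepsilon$ at bandwidth $\mathcal O_\varepsilon(1+\log\frac1{1-q})$ |

For $S=N$ and $k\ll n$, the analysis of ComParFreFL charges order $\frac nk(\gamma L+\sigma\sqrt{N/T})$ for compression. At a logarithmic cost in bandwidth, Theorem 3 replaces $nL$ by $L_*$ and $n\sigma/k$ by $\sigma_*/\sqrt k$. One can always take $L_*=nL$. If the noise covariance does not depend on $\theta$, one can take $\sigma_*\le\sqrt n\sigma$. For summable spectra, both quantities are independent of $n$. The algorithm uses neither $\Lambda_i$ nor $\Sigma_i$.

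## 4. A Separating Example

We report no numerical experiments. The following result shows that better tracking can change the convergence rate itself.

**Theorem 4.** *Let $T\ge32$, $1\le K\le T$ and $r=\lceil100\log_2T\rceil$. Limit the uplink to total rank $r$ per round, and use the stepsizes of Theorem 3. There is a one-client problem with $\Delta=2$, $L\le3$ and $\sigma=1$ on which:*

*i) ComParFreFL with rank-$r$ truncation has $\|\nabla f(\theta^t)\|=(KT)^{-1/8}$ for all $t<T$, with probability at least $1-1/T$;*

*ii) MuSCom achieves $\frac1T\sum_t\mathbb E\|\nabla f(\theta^t)\|=\mathcal O((KT)^{-1/4}\log T)$.*

In this example, a few noisy directions occupy all of the merged rule's bandwidth, and a slowly varying part of the gradient is never sent.

## 5. Conclusions

For general contractive messages, a logarithmic factor in bandwidth compensates for not knowing the future, and this factor is necessary. The constants are large, and we do not know whether the dependence $2^{\mathcal O(\varepsilon^{-2})}$ can be made polynomial. The projections are efficient for sparse and low-rank messages but may be intractable for other sets. Finally, the benchmark uses the realized momentum path, not the path that a different uplink rule would have produced.

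# A. Related Work

**Error Feedback.** Normalized EF21 with momentum is also studied by Khirirat et al. (2024) and Sadiev et al. (2025). Huang et al. (2022) use repeated compression to obtain near-optimal worst-case rates. Better bounds are known under feature sparsity (Richtárik et al., 2023) or known smoothness matrices (Safaryan et al., 2021).

**Optimal Use of a Budget.** The closest question is that of Sahu et al. (2021), who propose minimizing the total sparsification error. They solve a simplified problem in which messages do not affect later inputs. Yi and Zhang (2009) give a competitive analysis of tracking, where each update may replace the whole vector. Granting the online algorithm extra capacity follows Kalyanasundaram and Pruhs (2000).

**Techniques.** Dyadic summaries appear in Bentley and Saxe (1980), Burt and Adelson (1983) and Dwork et al. (2010). Identity (1) below is a causal analogue of Calderón's reproducing formula, and Lemma 1 is a standard type of Littlewood–Paley estimate. The lower bound reveals its target gradually, as in Fotakis (2008). Volume arguments were used for online low-rank approximation by Bhaskara et al. (2019).

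# B. Proof of Theorem 1

**Bandwidth and causality.** For $b\ge1$, the output of $A_b$ on block $j$ depends only on blocks up to $j-2$. Hence $y_b$ can be sent during block $j-1$, and $A_bu_b$ uses only delivered values. The same holds for $(I-H_b^2)v=(2I-P_b)P_bv$ when $b\ge B$.

Per round, the levels $b\le0$ use at most $6\cdot2^W$ messages in total. Each level $1\le b<B$ uses $3\cdot2^W+3$, and $v$ uses $3$. The sum is at most $5\cdot2^W(B+1)$.

For Remark 2, each block value of $y_b$ or $u_b$ enters $c$ multiplied by a step function with at most four jumps. Each increment of $v$ enters with at most $4W$ jumps. No jump precedes delivery, so uploading all jumps takes at most $(4s+12W)T\le5sT$ messages.

**Reconstruction.** We have $H_{b+W}-H_b=A_b$, $A_b=A_bE_b$ and $E_bH_b=G_b$. Therefore

$$H_{b+W}^2-H_b^2=H_{b+W}A_b+A_bG_b .$$

Summing, and using $H_b=G_b=0$ for $b\le0$, gives

$$W I=\sum_{b=1-W}^{B-1}H_{b+W}A_b+\sum_{b=1}^{B-1}A_bG_b+\sum_{b=B}^{B+W-1}(I-H_b^2)E_B.\tag{1}$$

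The factor $E_B$ may be inserted because $P_bE_B=P_b$ for $b\ge B$. Put $r_b=A_bm-y_b$, $r_b'=G_bm-u_b$ and $e=E_Bm-v$. With the same summation ranges,

$$W(m-c)=\sum_bH_{b+W}E_b\,r_b+\sum_bA_b\,r_b'+\sum_b(I-H_b^2)\,e,\tag{2}$$

where we used $r_b=E_br_b$.

**Error bound.** Fix a schedule $o$, with $o^t=0$ for $t<0$. For $t\ge T$, set $m^t=o^t=o^{T-1}$. By causality, this does not change $c^t$ for $t<T$. The sequence $z=m-o$ is then supported on $[0,T)$. Norms of sequences are taken in $\ell_2(\mathbb Z;\mathbb R^d)$.

Each value of $A_bo$ is a zero-sum combination of at most $3\cdot2^{b+W}$ consecutive values of $o$, so it lies in $\mathcal M_{3\cdot2^{b+W}}$. Likewise, each value of $G_bo$ lies in $\mathcal M_{3\cdot2^b}$. The nearest-point property gives

$$\|r_b\|\le\|A_bz\|,\qquad\|r'_b\|\le\|G_bz\|.\tag{3}$$

Call a family of operators $(X_b)$ *$\mu$-bounded* if $\sum_b\|X_bx\|^2$ and $\sum_b\|X_b^*x\|^2$ are both at most $\mu^2\|x\|^2$ for all $x$. By duality, such a family satisfies $\|\sum_bX_bx_b\|^2\le\mu^2\sum_b\|x_b\|^2$. Bounds add when families are added.

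The operators $R_a=E_a-E_{a+1}$, $a\ge0$, are mutually orthogonal projections. Each occurs in at most $W$ of the projections $E_b-E_{b+W}$, so the latter family is $\sqrt W$-bounded. By Lemma 1, $(G_b)$ is $9$-bounded. Now

$$H_{b+W}E_b=(E_b-E_{b+W})+G_{b+W},\qquad A_b=(E_b-E_{b+W})-G_b+G_{b+W}.$$

These two families are therefore $(\sqrt W+9)$-bounded and $(\sqrt W+18)$-bounded, respectively. Since $\|I-H_b^2\|\le3$, equations (2) and (3) yield

$$W\|m-c\|\le\big[(\sqrt W+9)(\sqrt W+18)+9(\sqrt W+18)\big]\|z\|+3W\|e\|.$$

As $q^{2^B}\le\exp(-W)$, Lemma 2 gives $3\|e\|\le10\exp(-W)\|z\|$. Hence

$$\|m-c\|\le\big[(1+18/\sqrt W)^2+10\exp(-W)\big]\|z\|\le(1+19/\sqrt W)^2\|z\|.$$

Taking the infimum over $o$ proves i).

**Part ii).** Now let $B$ be the least positive multiple of $W$ with $2^B\ge1/(1-q)$. Keep step 3, and use only the levels $b\in\{0,W,\dots,B-W\}$. With $D_b=(I-Z_b)E_b$, send $w_b=\Pi_{2\cdot2^b}(D_bm)$, at once if $b=0$ and during the following block otherwise. The bandwidth is $2B/W+3$, which is within the stated bound. As in (3), $\|D_bm-w_b\|\le\|D_bz\|$.

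Expanding differences of block means into consecutive differences gives $A_b=U_bD_b$. As a matrix indexed by $b$-blocks, $U_b$ has entries in $[0,1]$ on at most $3\cdot2^W$ diagonals, so $\|U_b\|\le3\cdot2^W$. It is causal, with a delay of at least two blocks when $b\ge1$. The server sets $y_b=U_bw_b$, $u_0=0$, $u_b=(I+Z_b)w_b$ for $b\ge1$, and

$$c=\sum_b(H_{b+W}y_b+A_bu_b)+(I-H_B^2)v .$$

The same telescoping gives (2) over these levels, with $m-c$ on the left and only $b=B$ in the last sum. On these levels, the projections $E_b-E_{b+W}$ are mutually orthogonal, so the two families above are $10$-bounded and $19$-bounded. Lemmas 1 and 2 give

$$\|m-c\|\le(10\cdot3\cdot2^W\cdot9+19\cdot2\cdot9+4)\|z\|\le450\cdot2^W\|z\|.\qquad\square$$

### B.1. Proof of Technical Lemmas

**Lemma 1.** *For $j\in\{1,2\}$, the family $X_b=(I-Z_b^j)E_b$, $b\ge0$, is $9$-bounded.*

*Proof.* Write $x=\sum_{a\ge0}x_a$ with $x_a=R_ax$. Then $X_bx_a=0$ for $a<b$, and $\|X_bx_b\|\le2\|x_b\|$.

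For $a>b$, the sequence $x_a$ is constant on $a$-blocks. Thus $X_bx_a$ equals $x_a-Z_ax_a$ on the first $j2^b$ rounds of each $a$-block and vanishes elsewhere. It follows that $\|X_bx_a\|\le2\cdot2^{(b+1-a)/2}\|x_a\|$.

Young's convolution inequality gives the bound $2+2/(1-2^{-1/2})<9$. The adjoint $(I-Z_b^{-j})E_b$ is treated in the same way, using the last rounds of each block. $\square$

**Lemma 2.** *With $\lambda=q^{2^B}$, we have $\|e\|\le\frac{2\lambda}{1-\lambda}\|z\|$.*

*Proof.* Let bars denote means on $B$-blocks, so that $e_j=\bar m_j-v_j$. Then

$$\bar m_j-v_{j-1}=(\bar o_j-\bar o_{j-1})+(e_{j-1}+\bar z_j-\bar z_{j-1}).$$

The first term lies in $\mathcal M_{2\cdot2^B}$. Another $2^B$ messages approximate the second with relative error $\lambda$. Hence $\|e_j\|\le\lambda(\|e_{j-1}\|+\|\bar z_j-\bar z_{j-1}\|)$. Unroll this recursion, and apply Young's inequality and $\|(I-Z_B)E_Bz\|\le2\|z\|$. $\square$

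# C. Proof of Theorem 2

Put $Q=\lceil100C^4\rceil$, $B=4s$, $M=Q^B$ and $J=kMB$. If the claim fails, then $n>kQ^{2B}\ge2J+2$. We construct a random path of length $2M$, with $m^{-1}=0$, that contradicts competitiveness.

**The path.** In each of the first $M$ rounds, $k$ new rows are *born*, with age $1$. For $0\le b<B$, when row $i$ reaches age $Q^b$, we add $Q^{-b/2}\xi_{i,b}$ to it. The $J$ vectors $\xi_{i,b}\sim\mathcal N(0,I_n/n)$ are independent. *Stage $b$* of a row consists of the ages in $[Q^b,Q^{b+1})$. All stages end within the horizon.

A schedule can write each row's final value at its birth. Each $\xi_{i,b}$ then contributes expected squared error $Q^{-b}$ for fewer than $Q^b$ rounds. Thus $\mathbb E\,\mathrm{OPT}^2\le J$.

**The tracker's error.** Let $V_t$ be the span of the rows of all messages up to round $t$. It contains the rows of $c^t$. The final space $V$ has dimension at most $2Msk=J/2$.

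Let $x_{i,b}$ be $Q^{b/2}$ times row $i$ during stage $b$. Let $r_{i,b}$ be its component orthogonal to $V_t$, where $t$ is the last round of that stage. Set $x_{i,-1}=r_{i,-1}=0$. Since the spaces $V_t$ increase,

$$\mathrm{Err}^2\ge(Q-1)\sum_{i,b}\|r_{i,b}\|^2.$$

Put $a=J^{-1}\,\mathbb E\sum_{i,b}\|r_{i,b}\|^2$. We bound $a$ from below using the Gram matrix $\Gamma$ of the $J$ vectors

$$y_{i,b}=\xi_{i,b}+\sqrt Q\,r_{i,b-1}.$$

**The volume is large.** Order these vectors by the round in which $\xi_{i,b}$ appears, breaking ties in a fixed way. Condition on the tracker's random seed and on the earlier $\xi$'s. This fixes $r_{i,b-1}$ and all earlier $y$'s.

The squared distance from $y_{i,b}$ to the span of the earlier $y$'s is then $1/n$ times a noncentral chi-square variable with at least $n-J+1$ degrees of freedom. Such a variable stochastically dominates the central one. The reciprocal of the squared distance therefore has conditional mean at most $n/(n-J-1)\le2$.

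Since $\det\Gamma$ is the product of these squared distances, $\mathbb E[1/\det\Gamma]\le2^J$. Jensen's inequality gives $\mathbb E(\det\Gamma)^{1/J}\ge1/2$. The same conditioning gives $\mathbb E\operatorname{tr}\Gamma\le J(1+Qa)$.

**The volume is small unless the error is large.** Since $x_{i,b}=\xi_{i,b}+\sqrt Qx_{i,b-1}$,

$$y_{i,b}-r_{i,b}=(x_{i,b}-r_{i,b})-\sqrt Q(x_{i,b-1}-r_{i,b-1})\in V.$$

By the Eckart–Young theorem, the smallest $J/2$ eigenvalues of $\Gamma$ sum to at most $\sum\|r_{i,b}\|^2$. The others sum to at most $\operatorname{tr}\Gamma$. Applying the AM–GM inequality to each half, and then Cauchy–Schwarz,

$$\tfrac12\le\mathbb E(\det\Gamma)^{1/J}\le2\sqrt{a(1+Qa)}.$$

As $Q\ge100$, this forces $a\ge1/(8\sqrt Q)$. Consequently,

$$\mathbb E\,\mathrm{Err}^2\ge\frac{(Q-1)J}{8\sqrt Q}>\frac{\sqrt Q}{10}J\ge C^2\,\mathbb E\,\mathrm{OPT}^2,$$

a contradiction. The proof uses only the total number of messages, so it also covers the setting of Remark 2. $\square$

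# D. Proof of Theorem 3

Put $p=S/N$, so that $p\beta=\gamma/\rho\le1$. Smoothness gives the normalized descent inequality (Cutkosky & Mehta, 2020)

$$f(\theta^{t+1})\le f(\theta^t)-\gamma\|\nabla f(\theta^t)\|+2\gamma\|\nabla f(\theta^t)-\tilde g^t\|+L\gamma^2/2 .$$

Summing over $t$,

$$\frac1T\sum_t\mathbb E\|\nabla f(\theta^t)\|\le\Big(\Delta+\frac L2\Big)\rho+\frac2T\sum_t\mathbb E\|\nabla f(\theta^t)-\tilde g^t\|.\tag{4}$$

Define $g^t$ like $\tilde g^t$, with $m_i$ in place of $c_i$.

**Compression.** Let $u_t=\mathbb E\frac1N\sum_i\|m_i^t-c_i^t\|$ and $w_t=\mathbb E\frac1S\sum_{i\in\mathcal S_t}\|m_i^t-c_i^t\|$. Then $\mathbb E\|g^t-\tilde g^t\|\le2u_{t-1}+w_t$. Also $u_t=(1-p)u_{t-1}+pw_t$ and $u_{-1}=0$, so $\sum_tu_{t-1}\le\sum_tw_t$. Competitiveness holds on every realized path, so Cauchy–Schwarz gives

$$\frac1T\sum_t\mathbb E\|g^t-\tilde g^t\|\le\frac3T\sum_tw_t\le3C\mathcal E.\tag{5}$$

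**Bias.** Write $h_i^t=\bar h_i^t+\zeta_i^t$, where $\bar h_i^t$ averages the exact gradients at the local iterates. Then $\|\bar h_i^t-\nabla f_i(\theta^t)\|\le L\rho$. Split $m_i=a_i+\nu_i$ into the parts driven by $\bar h_i$ and by $\zeta_i$, with $a_i^{-1}=\nabla f_i(\theta^0)$.

Fix $i$, let $\chi_t$ indicate $i\in\mathcal S_t$, and put $X_t=\|a_i^{t-1}-\nabla f_i(\theta^t)\|/L$. Then $X_0=0$ and

$$(X_{t+1}-\rho)_+\le(1-\beta\chi_t)(X_t-\rho)_++\gamma .$$

Here $\chi_t$ is independent of $X_t$, and $\mathbb E(1-\beta\chi_t)^2\le1-p\beta$. By Minkowski's inequality, the root mean square of $(X_t-\rho)_+$ is at most $2\gamma/(p\beta)=2\rho$. Hence

$$\mathbb EX_t^2\le9\rho^2,\qquad\mathbb E\big[\chi_t\|\bar h_i^t-a_i^{t-1}\|^2\big]\le16pL^2\rho^2.\tag{6}$$

**Noise.** Given all the sets $\mathcal S_t$, the noises $\zeta_i^t$, including the initial ones, are centered and uncorrelated, with second moments at most $\sigma^2/K$. So the $\nu_i$ are uncorrelated across clients. Moreover,

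$$\mathbb E\|\nu_i^t\|^2\le(1-p\beta)\,\mathbb E\|\nu_i^{t-1}\|^2+p\beta^2\sigma^2/K,$$

which gives $\mathbb E\|\nu_i^{t-1}\|^2\le\min\{1,(1-p\beta)^t+\beta\}\,\sigma^2/K$.

**Part i).** The difference $g^t-\nabla f(\theta^t)$ equals

$$\frac1N\sum_i\big(a_i^{t-1}-\nabla f_i(\theta^t)\big)+\frac\beta S\sum_{i\in\mathcal S_t}(\bar h_i^t-a_i^{t-1})+\frac1N\sum_i\nu_i^{t-1}+\frac\beta S\sum_{i\in\mathcal S_t}(\zeta_i^t-\nu_i^{t-1}).$$

We have $1/(p\beta T)=\beta/(NK)=\rho^2$. The expected norms of the four terms, averaged over $t$, are therefore at most

$$3L\rho,\qquad4L\rho,\qquad\sqrt2\sigma\rho,\qquad\sqrt2\sigma/(p\sqrt T).$$

Substituting these bounds and (5) into (4) proves i).

**Part ii).** We give rank-$k$ schedules for $a_i$ and $\nu_i$ separately. Their sum is a rank-$2k$ schedule for $m_i$.

Let $x_0,\dots,x_{T_i}$ be either sequence, indexed by the client's participations, so that $\mathbb ET_i=pT$. Let $(\lambda_j,\phi_j)$ be the eigenpairs and $\tau$ the trace of $\Lambda_i$ or $\Sigma_i$, respectively. Directions with $\lambda_j=0$ carry no noise and are omitted.

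At each participation, independently choose at most $k$ indices with marginals $\pi_j=\min\{1,k\lambda_j/\tau\}$. This is possible because $\sum_j\pi_j\le k$. For each chosen $j$, overwrite $\phi_j^\top o$ with $\phi_j^\top x_l$. The update has rank at most $k$. The expected squared error is $\sum_j\mathbb E\,\Psi_j(\ell_j)$, where

$$\Psi_j(\ell)=\sum_{l=1}^{T_i}\|\phi_j^\top(x_l-x_{(l-\ell)_+})\|^2 .$$

Here $\ell_j\ge0$ is geometric with parameter $\pi_j$ and independent of $x$. It satisfies $\mathbb E\ell_j\le\tau/(k\lambda_j)$ and $\mathbb E\ell_j^2\le2\tau^2/(k\lambda_j)^2$.

For $x=a_i$, use $\Psi_j(\ell)\le\ell^2\sum_l\|\phi_j^\top(x_l-x_{l-1})\|^2$. The proof of (6) also applies to the norm $\|\Lambda_i^{-1}\cdot\|$, with $L=1$. The expected squared error is thus at most

$$\frac{2L_*^2}{k^2}\,\mathbb E\sum_l\|\Lambda_i^{-1}(x_l-x_{l-1})\|^2\le\frac{32L_*^2\beta^2\rho^2}{k^2}\,pT .$$

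For $x=\nu_i$, expand $x_l$ in the uncorrelated noises. A coefficient sequence with oscillation $\omega$ and total variation $\kappa$ contributes at most $\ell\omega\kappa\lambda_j^2/K$ to $\mathbb E\Psi_j(\ell)$. The initial noise has $\omega\kappa\le1$, and each later noise has $\omega\kappa\le2\beta^2$. Since $\beta^2pT=NK\ge1$, the expected squared error is at most $3\sigma_*^2\beta^2pT/(kK)$.

Dividing both bounds by $pT$ and adding their square roots proves ii), because $\beta\rho=\gamma/p$ and $\beta/\sqrt K=\sqrt{S/T}/p$. $\square$

# E. Proof of Theorem 4

Put $\epsilon=(KT)^{-1/8}$, so that $\rho=\epsilon^2$. Let $n_0=\lceil200rT\rho\rceil$ and $n=1+2r+n_0$. Since $T\rho\ge1$, we have $n\le204rT\rho$.

For $\theta\in\mathbb R^{n\times n}$, let $a=\theta_{11}$, and let $b$ be $n_0^{-1/2}$ times the sum of the last $n_0$ diagonal entries. Define

$$f(\theta)=\sin(\epsilon a)\,\big(1+\sin(\epsilon b)\big),\qquad\theta^0=0 .$$

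Stochastic gradients add independent $\mathcal N(0,1/(2r))$ noise to the remaining $2r$ diagonal entries. Then $\Delta=2$, $\sigma=1$, and $f$ is $3\rho$-smooth. Wherever $b=0$, we have $\|\nabla f\|=\epsilon$.

**Part i).** All matrices in the run are diagonal, and truncation keeps the $r$ entries of largest magnitude. The last $n_0$ diagonal entries of the momentum start at zero and never exceed $\epsilon/\sqrt{n_0}$ in magnitude.

Given the past, the $2r$ noisy entries of $m^t-c^{t-1}$ are independent Gaussians with standard deviation $(2rT)^{-1/2}\ge10\epsilon/\sqrt{n_0}$. Whatever its mean, each has magnitude at most $\epsilon/\sqrt{n_0}$ with probability below $0.08$. So at least $r$ of them exceed this level, except with probability at most $\binom{2r}r0.08^r\le\exp(-r)$.

By induction and a union bound, with probability at least $1-T\exp(-r)\ge1-1/T$, none of the last $n_0$ entries is ever sent. On this event, $b=0$ at every iterate.

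**Part ii).** Run MuSCom with $W=1$ and rank-$2$ messages. Then $1/(1-q)\le n$, so the total rank per round is at most $20(\log_2n+2)$. For $T\ge32$, this is at most $r$.

Apply Theorem 3 with $k=1$, $\Lambda=3\rho I$ and $\sigma_*=\sqrt{2r}$. We have $\gamma L_*=3n/T=\mathcal O(r\rho)$ and $\sigma_*/\sqrt T\le\sqrt{2r}\,\rho$. The average gradient norm is therefore $\mathcal O(\rho\log T)$. $\square$
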